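# Sample bounds for Sample Average Approximation with several indices and a nuclear norm constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sample Average Approximation (SAA) needs only logarithmically many samples for single-index costs under an $\ell_1$ or a nuclear norm constraint. We ask what happens with $k$ indices. Under an $\ell_1$ constraint the extra indices are free. For $p\times q$ matrices with $p\le q$, the answer depends on how the spectral norm bound on the data is extended to $k$ matrices. Two natural extensions give sample sizes of exact order $\log p$ and $k\log(pk)/\log k$. The most general one gives exact order $k\log p$ whenever $k$ is polylogarithmic in $p$. The lower bounds hold for every method, and they persist for SAA with convex costs.

*Keywords:* Sample average approximation, Sample bounds, Nuclear norm, Multi-index models

## 1. Introduction

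We study the stochastic matrix optimization problem

$$\min_{X\in\mathcal X}\{F(X):=\mathbb E_\xi f(X,\xi)\},\qquad \mathcal X=\{X\in\mathbb R^{p\times q}:\|X\|_*\le1\},\tag{1}$$

where $2\le p\le q$ and $\|\cdot\|_*$ is the nuclear norm. We write $\|\cdot\|$ for the spectral norm and $|\cdot|$ for the Euclidean norm. SAA draws i.i.d. scenarios $\xi_1,\dots,\xi_n$ and minimizes $F_n(X)=\frac1n\sum_i f(X,\xi_i)$ over $\mathcal X$. We want $n$ large enough that

$$\mathbb P\big(F(\hat X_n)-\min_{\mathcal X}F\le\delta\ \text{ for every SAA solution }\hat X_n\big)\ge1-\alpha.\tag{2}$$

### 1.1. Sample bounds

Bugg and Aswani [5] considered single-index costs $g(\operatorname{tr}(\xi^{\mathsf T}X))$ with $g$ Lipschitz and $\|\xi\|\le1$. They showed that order $\delta^{-2}\log(p/\alpha)$ samples suffice, just as for vectors under an $\ell_1$ constraint. Does this parallel between the two constraints survive a second index, or a $k$th?

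For a tuple $M=(M_1,\dots,M_k)$ of $p\times q$ matrices, define

$$M(u)=\sum_j u_jM_j,\qquad M[X]=\big(\operatorname{tr}(M_j^{\mathsf T}X)\big)_{j\le k}.$$

A *$k$-index cost* has the form $f(X,\xi)=g_\xi(M_\xi[X])$, where the link $g_\xi:\mathbb R^k\to\mathbb R$ is 1-Lipschitz for the Euclidean norm. The bound $\|\xi\|\le1$ has three natural extensions, to be imposed on every tuple $M_\xi$:

- **(A)** Both $\|\sum_jM_jM_j^{\mathsf T}\|$ and $\|\sum_jM_j^{\mathsf T}M_j\|$ are at most 1.
- **(B)** At least one of these two norms is at most 1.
- **(C)** $\|M(u)\|\le|u|$ for all $u\in\mathbb R^k$.

Each condition implies the next. Condition (B) says that the matrices, stacked horizontally or vertically, have spectral norm at most 1. It covers multi-output predictors $U^{\mathsf T}Xv$ with $\|U\|,|v|\le1$. Condition (C) is equivalent to $|M[X]|\le\|X\|_*$, so it is exactly what makes every such cost 1-Lipschitz for the nuclear norm. The three conditions coincide when $k=1$. They also coincide for diagonal matrices, which is the $\ell_1$ case.

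### 1.2. Contributions and outline

Let $N_A,N_B,N_C$ be the least sample sizes from which (2) holds, with $\alpha=1/4$, for all problems satisfying the respective condition. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants. Put

$$\rho=\frac{\log(pk)}{\log k}.$$

**Theorem.** *For $2\le k\le q$ and $0<\delta\le1/320$,*

$$\delta^2N_A\asymp\log p,\qquad \delta^2N_B\asymp k\rho,$$

$$k\min\{\log p,\ \rho\log(2\rho)\}\ \lesssim\ \delta^2N_C\ \lesssim\ \min\{k\log p,\ k+p\}.$$

*The lower bounds hold for every method that sees the distribution only through the sample. If $k\le\sqrt p$ and $\delta\ge p^{-1/16}$, they hold for SAA even when all links are convex.*

In particular, $N_C$ has exact order $k\log p/\delta^2$ when $k\le(\log p)^s$ for a fixed $s$. Thus the number of indices multiplies the logarithm of the dimension.

Section 2 bounds the Rademacher complexities, and Section 3 derives the upper bounds. Section 4 constructs the hard problems, the main one from multiplication by random forms in an exterior algebra. Section 5 completes the proof and identifies the range that remains open.

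### 1.3. Comparison to other sample bounds

The single-index bound of [5] builds on Kakade, Shalev-Shwartz and Tewari [12]. Vector contraction [13] and the matrix Khintchine inequality give the upper bounds $\log p$ under (A) and $k\log p$ under (C). We include these standard arguments for completeness. To our knowledge, the sharp rate under (B) and the product-form lower bounds are new.

Feldman [9] showed that SAA for convex Lipschitz costs can need linearly many samples in the dimension. Carmon, Livni and Yehudayoff [7] proved a nearly matching upper bound, and Burla and Livni [6] showed that the bad solution can be unique. Applied to the $k$ indices, Feldman's construction gives the factor $k$ but no growth with $p$. We use his links in Section 4.1.

Our hard matrices have two precedents. Tensor sums were used by Bandeira, Boedihardjo and van Handel [2] to rule out proposed improvements of the matrix Khintchine inequality. Random fermionic operators with large norm and small fluctuations appear in Hastings and O'Donnell [11] and in Anschuetz et al. [1]. We need a stronger property, namely many subspaces of matrices whose spectral norms add, uniformly over all their elements.

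## 2. Rademacher complexities

Subtracting a scenario-dependent constant, we may assume $g_\xi(0)=0$. Then $|f|\le1$ on $\mathcal X$. With independent uniform signs $\epsilon_i$, let

$$\mathcal R_n[f]=\mathbb E\sup_{X\in\mathcal X}\frac1n\sum_{i=1}^n\epsilon_if(X,\xi_i).$$

Throughout, $\gamma$ denotes standard Gaussian variables or vectors, independent for different subscripts.

We first show that the logarithm in the matrix Khintchine inequality shrinks when the row and column variances are unbalanced. The estimate for a single permutation in the proof goes back to Haagerup and Thorbjørnsen [10]; see also Buchholz [4].

**Proposition 1.** *Let $Z=\sum_i\gamma_iA_i$ with $A_i\in\mathbb R^{p\times q}$. Suppose $v_1=\|\sum_iA_iA_i^{\mathsf T}\|$ and $v_2=\|\sum_iA_i^{\mathsf T}A_i\|$ are at most $v$. Then $\mathbb E\|Z\|^2\le2ev\lceil\log p\rceil$. If also $\min\{v_1,v_2\}\le v/k$ with $k\ge2$, then*

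$$\mathbb E\|Z\|^2\le4v\,\frac{\lceil\log(pk)\rceil}{\log k}.$$

**Proof.** Let $\tilde Z$ be the same series with standard complex Gaussian coefficients, so that $\mathbb E\|Z\|^2\le2\mathbb E\|\tilde Z\|^2$. Wick's formula gives

$$\mathbb E(\tilde Z\tilde Z^*)^s=\sum_{\pi}\ \sum_{i_1,\dots,i_s}A_{i_1}A_{i_{\pi(1)}}^{\mathsf T}\cdots A_{i_s}A_{i_{\pi(s)}}^{\mathsf T},$$

where $\pi$ ranges over permutations of $[s]=\{1,\dots,s\}$.

Fix $\pi$ and read the product from right to left. At the first occurrence $B_i\in\{A_i,A_i^{\mathsf T}\}$ of an index, apply the map $x\mapsto\sum_iB_ix\otimes e_i$. At its second occurrence, apply the adjoint map on the same tensor factor. The composition is the inner sum above, and each pair of maps contributes at most $\|\sum_iB_i^{\mathsf T}B_i\|$ to its norm. That norm is therefore at most $v_1^{s-j}v_2^j$, where $j=\#\{l:\pi(l)>l\}$. Hence

$$\mathbb E\|\tilde Z\|^{2s}\le p\sum_{j=0}^{s-1}E(s,j)\,v_1^{s-j}v_2^j,\tag{3}$$

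where $E(s,j)$ are the Eulerian numbers. They sum to $s!$, so $s=\lceil\log p\rceil$ gives the first claim.

The number $E(s,j)$ also counts permutations with $j+1$ increasing runs. Thus $E(s,j)\le(j+1)^s$, and reversal gives $E(s,j)\le(s-j)^s$. Whichever variance is at most $v/k$, each summand in (3) is at most

$$v^sk\max_{x>0}x^sk^{-x}=v^sk\Big(\frac s{e\log k}\Big)^s.$$

Take $s=\lceil\log(pk)\rceil$, and use Jensen's inequality and $s^{1/s}\le2$. □

**Proposition 2.** *Let $k\ge2$. Then $\mathcal R_n[f]\lesssim\sqrt{H/n}$, where $H=\log p$ under (A), $H=k\rho$ under (B), and $H=\min\{k\log p,k+p\}$ under (C).*

**Proof.** Condition on the sample and put $Z=\sum_iM_{\xi_i}(\gamma_i)$. Replacing the signs by Gaussians costs a factor $\sqrt{\pi/2}$. Since the links are 1-Lipschitz, the Sudakov–Fernique inequality then gives

$$\mathbb E_\epsilon\sup_X\sum_i\epsilon_if(X,\xi_i)\le\sqrt{\pi/2}\ \mathbb E\sup_X\sum_i\langle\gamma_i,M_{\xi_i}[X]\rangle=\sqrt{\pi/2}\ \mathbb E\|Z\|.$$

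Both variances of $Z$ are at most $n$ under (A), and at most $nk$ under (C). Under (B), split the sample according to which of the two norms is at most 1. Each part has one variance at most $n$ and the other at most $nk$. Proposition 1 now gives every bound except $k+p$.

For that bound, fix a unit vector $y\in\mathbb R^p$. By (C), $|Z^{\mathsf T}y|$ has mean at most $\sqrt{nk}$ and is a $\sqrt n$-Lipschitz function of the Gaussians. Gaussian concentration over a $1/2$-net of at most $5^p$ unit vectors gives $\mathbb E\|Z\|\le2\sqrt{nk}+2\sqrt{2np\log5}$. □

## 3. New sample bounds

**Corollary 1.** *With $H$ as in Proposition 2, (2) holds whenever*

$$n\ge C\,\frac{H+\log(1/\alpha)}{\delta^2},$$

*where $C$ is an absolute constant. The same is true for any compact feasible subset of $\mathcal X$.*

**Proof.** Let $X^*$ be optimal. The gap of every SAA solution is at most

$$\sup_X\big(F(X)-F_n(X)\big)+F_n(X^*)-F(X^*).$$

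By symmetrization, this variable has mean at most $2\mathcal R_n[f]$. Changing one scenario changes it by at most $4/n$. By McDiarmid's inequality, it exceeds its mean by more than $\sqrt{8\log(1/\alpha)/n}$ with probability at most $\alpha$. □

For diagonal matrices (C) implies (A). So the logarithmic bound for an $\ell_1$ constraint holds with any number of indices.

## 4. Lower bounds for problems

Our examples all come from one kind of object. An *$(r,k,\kappa)$-system* consists of $r$ tuples $M^1,\dots,M^r$, each of $k$ matrices and each satisfying (C), such that

$$\Big\|\sum_{a=1}^rM^a(u_a)\Big\|\ge\kappa\sum_{a=1}^r|u_a|\qquad\text{for all }u_1,\dots,u_r\in\mathbb R^k.\tag{4}$$

The left side is the support function of the compact convex set $\{(M^a[X])_{a\le r}:X\in\mathcal X\}$. Thus (4) says that any targets $y_1,\dots,y_r$ with $|y_a|\le\kappa$ are attained simultaneously, as $M^a[X]=y_a$, by a feasible $X$. Padding the matrices with zeros preserves this property.

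### 4.1. From systems to sample bounds

**Proposition 3.** *Given an $(r,k,\kappa)$-system, the following hold for problems that use only its tuples, with an absolute constant $c>0$.*

1. *If $\delta\le\kappa/32$ and $n\le c\kappa^2rk/\delta^2$, every method has gap greater than $\delta$ with probability greater than $1/4$ on some problem.*
2. *There is a problem with convex links for which, whenever $n\le crk$, some SAA solution has gap at least $\kappa/4$.*

**Proof.** Put $k'=\max\{1,\lfloor k/6\rfloor\}$ and $D=rk'\ge rk/12$. The spherical cap $\{x:\langle x,z\rangle>1/2\}$ has measure at most $e^{-k/8}$. Greedy packing therefore gives unit vectors $z_\sigma\in\mathbb R^k$, $\sigma\in\{\pm1\}^{k'}$, with pairwise inner products at most $1/2$. Their pairwise distances are at least 1.

For the first claim, extend the assignment $h_j(\kappa z_\sigma)=\kappa\sigma_j/2$ to a 1-Lipschitz function $h_j:\mathbb R^k\to[-\kappa/2,\kappa/2]$. Put $\varepsilon=16\delta/\kappa\le1/2$ and fix signs $\sigma_{aj}$. A scenario consists of a uniform pair $(a,j)\in[r]\times[k']$ and a sign $b$ with mean $\varepsilon\sigma_{aj}$. Its cost is $-b\,h_j(M^a[X])$.

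By (4), the optimal value is $-\varepsilon\kappa/2$. The gap of any $X$ is at least $\varepsilon\kappa/2$ times the fraction of pairs with $\operatorname{sign}h_j(M^a[X])\ne\sigma_{aj}$.

Draw the $\sigma_{aj}$ uniformly at random. Flipping one of them changes the law of the sample by relative entropy at most $3n\varepsilon^2/D$. If $n\le D/(40\varepsilon^2)$, Pinsker's inequality bounds the total variation by $1/5$. The expected fraction of errors is then at least $2/5$. So it exceeds $1/8$ with probability greater than $1/4$, and in that event the gap exceeds $\delta$.

For the second claim, let $(a,j)$ be uniform and use the convex cost

$$\max\Big\{0,\ \max_{\sigma:\,\sigma_j=1}\langle z_\sigma,M^a[X]\rangle-\frac\kappa2\Big\}.$$

The optimal value is $F(0)=0$. Given the sample, set $\sigma_{aj}=-1$ for observed pairs and $\sigma_{aj}=1$ otherwise. Choose a feasible $X$ with $M^a[X]=\kappa z_{\sigma_a}$ for all $a$. Its cost is zero on observed pairs, so it solves the SAA problem. Its cost is $\kappa/2$ on all other pairs, so its gap is at least $\kappa/4$ when $n\le D/2$. □

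To recover the factor $\delta^{-2}$ for convex links, we trade a smaller $\kappa$ for a larger $r$.

**Proposition 4.** *For every integer $J\ge1$, an $(r,k,\kappa)$-system yields an $(rJ,k,\kappa/\sqrt{3J})$-system whose matrix dimensions are at most $16J^4$ times larger. Conditions (A) and (B) are preserved.*

**Proof.** Random polynomials of degree at most three over a binary field give four-wise independent uniform signs $\epsilon_1,\dots,\epsilon_J$ on at most $16J^4$ sample points. Let $D_j$ be the diagonal matrix listing the values of $\epsilon_j$, and put $M^{a,j}=D_j\otimes M^a$. This preserves (A), (B) and (C). With $U_a=\sum_j\epsilon_ju_{aj}$, the block diagonal structure gives

$$\Big\|\sum_{a,j}M^{a,j}(u_{aj})\Big\|\ge\kappa\sum_a\mathbb E|U_a|.$$

Four-wise independence gives $\mathbb E|U_a|^4\le3(\mathbb E|U_a|^2)^2$. By Hölder's inequality, $\mathbb E|U_a|\ge(\mathbb E|U_a|^2/3)^{1/2}\ge\sum_j|u_{aj}|/\sqrt{3J}$. □

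### 4.2. Explicit systems from tensor products

**Proposition 5.** *For $1\le k\le q$, there is an $(r,k,1/2)$-system of $p\times q$ matrices satisfying (B), with $r=\max\{1,\lfloor\log p/\log(k+1)\rfloor\}$.*

**Proof.** For $r=1$, take $M_j=e_1e_j^{\mathsf T}$. Otherwise, work in $(\mathbb R^{k+1})^{\otimes r}$, with basis $e_0,\dots,e_k$ in each factor. Let $M^a_j$ act as $e_0e_j^{\mathsf T}$ on factor $a$ and as the identity elsewhere. Then $\sum_j(M_j^a)^{\mathsf T}M_j^a$ is a projection, so (B) holds. For nonzero $u_a$, the unit vector $x=\bigotimes_a(e_0+u_a/|u_a|)/\sqrt2$ satisfies $x^{\mathsf T}M^a(u_a)x=|u_a|/2$. This proves (4). □

Here each of the $r$ vectors occupies its own tensor factor, so the logarithm of the dimension is of order $r\log k$. Corollary 1 and Proposition 3 show that this cannot be improved under (B). Under (C), we will reduce it to order $r+r\log k/\log r$ by letting the vectors share one space.

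### 4.3. A bound for wedge products

We equip exterior algebras with the inner product that makes the basis monomials orthonormal. The next estimate belongs to a line of bounds on fermionic density matrices begun by Yang [17]. Hilbert–Schmidt bounds for fixed degree are due to Christiansen [8] and Visconti [16]. We need constants that are only exponential in the degree, and we obtain them from the Johnson scheme, which is also a tool in [11].

**Proposition 6.** *Let $t$ be odd and let $m\ge8$ be an integer. If $\omega$ is a form of degree $t$ and $\psi$ is a homogeneous form of degree at most $(m-1)t$, then*

$$|\omega\wedge\psi|^2\le(4e\sqrt m)^t\,|\omega|^2|\psi|^2.$$

**Proof.** Put $N=mt$ and assume $|\omega|=|\psi|=1$. Wedging $\psi$ with new basis vectors, we may assume its degree is $N-t$. Identify forms isometrically with antisymmetric tensors. Let $\Psi$ be a unit form of degree $N$. View it as a matrix with rows indexed by its first $t$ positions, and let $P=\operatorname{tr}\big((\Psi\Psi^{\mathsf T})^2\big)$. Then

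$$\langle\Psi,\omega\wedge\psi\rangle^2=\binom Nt\langle\Psi,\omega\otimes\psi\rangle^2\le(em)^t\sqrt P.$$

It suffices to prove $P\le(16/m)^t$.

For an $N$-element subset $S\subset[2N]$, put $v_S=\operatorname{sgn}(\pi)\,\pi(\Psi\otimes\Psi)$, where $\pi$ is any permutation of positions taking $[N]$ to $S$. Antisymmetry makes this unit vector independent of the choice of $\pi$. Exchanging $t$ positions between the two copies of $\Psi$ shows that

$$\langle v_S,v_{S'}\rangle=(-1)^tP=-P\qquad\text{when }|S\setminus S'|=t.$$

Let $T_j$ be the symmetric operator that averages a function of $S$ over all $S'$ with $|S\setminus S'|=j$. Its quadratic form at $(v_S)$ gives $-P\ge\lambda_{\min}(T_t)$.

Counting single exchanges gives

$$N^2T_1T_j=(N-j)^2T_{j+1}+2j(N-j)T_j+j^2T_{j-1}.$$

Hence $T_t=\phi(T_1)$ for a polynomial $\phi$ of degree $t$ with $\phi(1)=1$. Its zeros $z_i$ are the eigenvalues of the symmetric tridiagonal $t\times t$ matrix with diagonal entries $2j(N-j)/N^2$ and off-diagonal entries $(j+1)(N-j)/N^2$, starting from $j=0$. By Gershgorin's theorem, $|z_i|\le z:=4/m\le1/2$.

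Also, $N^2T_1+NI$ is a Gram matrix, since its $(S,S')$ entry counts the common $(N-1)$-element subsets of $S$ and $S'$. So every eigenvalue $\lambda$ of $T_1$ satisfies $\lambda\ge-1/N\ge-z$. If $\lambda\ge z$, then $\phi(\lambda)=\prod_i(\lambda-z_i)/(1-z_i)$ is nonnegative. Otherwise $|\phi(\lambda)|\le(4z)^t$. Therefore $P\le(16/m)^t$. □

### 4.4. Systems from exterior algebra

Fix an integer $r\ge4$ and an odd $t$, and put $m=2r$ and $h=36^{2t}$. Consider the exterior algebra on $mt$ generators, arranged in $t$ blocks of $m$. Let $\theta_{l,i}$ be left multiplication by generator $i$ of block $l$. These operators have norm 1, anticommute, and satisfy

$$\theta_{l,i}^{\mathsf T}\theta_{l',i'}+\theta_{l',i'}\theta_{l,i}^{\mathsf T}=\mathbf 1\{(l,i)=(l',i')\}\,I.\tag{5}$$

For $\mu\in[m]^t$, write $\theta_\mu=\theta_{1,\mu_1}\cdots\theta_{t,\mu_t}$. Let $\mathcal H_\ell$ be the span of the monomials with $\ell$ generators from each block. On $\mathcal H_\ell$,

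$$\sum_\mu\theta_\mu^{\mathsf T}\theta_\mu=(m-\ell)^tI,\qquad\sum_\mu\theta_\mu\theta_\mu^{\mathsf T}=\ell^tI.\tag{6}$$

For a vector $w=(w_{y,\mu})$ indexed by $[h]\times[m]^t$, put $Q_y=\sum_\mu w_{y,\mu}\theta_\mu$. For $0\le\ell<r$, define $W_\ell(w):\mathcal H_\ell\to\mathbb R^h\otimes\mathcal H_{\ell+1}$ by

$$W_\ell(w)\psi=\big(h(m-\ell)^t\big)^{-1/2}\sum_{y=1}^he_y\otimes Q_y\psi.$$

For Gaussian $w$, these maps preserve length on average. The next result shows that their norms are nevertheless bounded, with no logarithmic factor.

**Proposition 7.** *With $\eta=r^{-t/4}$,*

$$\mathbb E\,W_\ell(\gamma)^{\mathsf T}W_\ell(\gamma)=I,\qquad\|W_\ell(w)\|\le\eta|w|,\qquad\mathbb E\max_\ell\|W_\ell(\gamma)\|^2\le3.$$

**Proof.** The first claim follows from (6). Proposition 6 gives

$$\|W_\ell(w)\|^2\le\frac{(4e\sqrt{2r})^t}{h\,r^t}|w|^2\le r^{-t/2}|w|^2,$$

which is the second.

For the third, take $w=\gamma$. Given $K\subseteq[t]$ and $\iota\in[m]^K$, let $Q_{y,\iota}$ be obtained from $Q_y$ by keeping the terms with $\mu|_K=\iota$ and deleting their factors in the blocks of $K$. By (5),

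$$\theta_\mu^{\mathsf T}\theta_\nu=\prod_{l=1}^t\big(\mathbf 1\{\mu_l=\nu_l\}I-\theta_{l,\nu_l}\theta_{l,\mu_l}^{\mathsf T}\big).$$

Expanding the product gives

$$Q_y^{\mathsf T}Q_y=\sum_{K\subseteq[t]}(-1)^{t-|K|}\sum_{\iota\in[m]^K}Q_{y,\iota}Q_{y,\iota}^{\mathsf T}.$$

Because $t$ is odd, the term $K=\emptyset$ equals $-Q_yQ_y^{\mathsf T}$. Moving it to the left yields

$$S:=\frac1{hm^t}\sum_y\big(Q_y^{\mathsf T}Q_y+Q_yQ_y^{\mathsf T}\big)=\sum_{K\ne\emptyset}(-1)^{t-|K|}S_K,$$

where $S_K=(hm^t)^{-1}\sum_{y,\iota}Q_{y,\iota}Q_{y,\iota}^{\mathsf T}$.

Fix $K\ne\emptyset$. Then $S_K$ is the average of $J=hm^{|K|}\ge hm$ independent matrices $YY^{\mathsf T}$, with $Y=m^{-(t-|K|)/2}Q_{y,\iota}$. Each $Y$ is a Gaussian series whose coefficient matrices have squared norms summing to at most 1. Wick's formula gives $\|\mathbb E(YY^{\mathsf T})^j\|\le(2j-1)!!\le2^jj!$. Thus, for $|\lambda|\le1/4$,

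$$\log\mathbb Ee^{\lambda YY^{\mathsf T}}\preceq\mathbb Ee^{\lambda YY^{\mathsf T}}-I\preceq\lambda\,\mathbb EYY^{\mathsf T}+8\lambda^2I.$$

For independent symmetric matrices $B_i$, one of which may be deterministic, Tropp [15] proves $\mathbb E\operatorname{tr}\exp(\sum_iB_i)\le\operatorname{tr}\exp(\sum_i\log\mathbb Ee^{B_i})$. It follows that

$$\mathbb E\operatorname{tr}e^{\lambda J(S_K-\mathbb ES_K)}\le2^{mt}e^{8\lambda^2J}.$$

Taking $\lambda=\pm h^{-1/2}$ and applying Jensen's inequality,

$$\mathbb E\|S_K-\mathbb ES_K\|\le\frac{\sqrt h\,\log(2^{mt+1})}{J}+\frac8{\sqrt h}\le\frac{t+8}{\sqrt h}\le4^{-t}.$$

Summing over $K$ gives $\mathbb E\|S-\mathbb ES\|\le2^{-t}$.

On $\mathcal H_\ell$, we have $W_\ell^{\mathsf T}W_\ell\preceq(1-\ell/m)^{-t}S$, while (6) gives $\mathbb ES\preceq2(1-\ell/m)^tI$. Since $\ell/m\le1/2$, we obtain $\max_\ell\|W_\ell\|^2\le2+2^t\|S-\mathbb ES\|$. Taking expectations finishes the proof. □

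We now combine $r$ copies of these maps. The last step of the next proof is Milman's random subspace argument [14].

**Proposition 8.** *Let $r\ge4$, let $t$ be odd, and suppose $1000k\le r^{t/2-1}$. Then there is an $(r,k,1/10)$-system of square matrices of dimension at most $e^{10rt}$.*

**Proof.** Define

$$\mathcal K=\bigoplus_{B\subseteq[r]}\mathcal K_B,\qquad\mathcal K_B=(\mathbb R^h)^{\otimes B}\otimes\mathcal H_{|B|}.$$

Then $\dim\mathcal K\le(h+1)^r2^{2rt}\le e^{10rt}$.

Let $Z_a(w)$ vanish on $\mathcal K_B$ if $a\in B$. If $a\notin B$, let it map $\mathcal K_B$ to $\mathcal K_{B\cup\{a\}}$ by

$$(-1)^{\#\{b\in B:\,b<a\}}\,W_{|B|}(w),$$

placing the new factor $\mathbb R^h$ in position $a$. Then $\|Z_a(w)\|=\max_\ell\|W_\ell(w)\|$. For $a\ne b$, the operators $Z_a(w)$ and $Z_b(w')$ commute. Indeed, exchanging them gives one minus sign from the displayed prefactor and another from exchanging two forms of odd degree.

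Fix $\lambda_a\ge0$ with $\sum_a\lambda_a=1$, and put $V=\|\sum_a\lambda_aZ_a(\gamma_a)\|$. By Proposition 7, $V$ is an $\eta$-Lipschitz function of the Gaussians and $\mathbb EV\le\sqrt3$. We claim that $\mathbb EV\ge0.4$.

Let $\psi_\emptyset$ be a unit vector in $\mathcal K_\emptyset$, and set

$$\psi_B=\prod_{a\in B}Z_a(\gamma_a)\,\psi_\emptyset\in\mathcal K_B,\qquad\psi=2^{-r/2}\sum_B\psi_B.$$

A centered Gaussian vector $G$ satisfies $\mathbb E|G|^4\le3(\mathbb E|G|^2)^2$. Applying this and Proposition 7 one factor at a time gives $\mathbb E|\psi_B|^2=1$ and $\mathbb E|\psi_B|^4\le3^r$. The vectors $\psi_B$ are orthogonal, so $\varphi=|\psi|^2$ is the average of the $|\psi_B|^2$. Hence $\mathbb E\varphi=1$ and $\mathbb E\varphi^2\le3^r$. Commutativity gives

$$\langle\psi,Z_a(\gamma_a)\psi\rangle=2^{-r}\sum_{B\ni a}|\psi_B|^2,$$

whose expectation is $1/2$. Therefore $\mathbb E(\varphi V)\ge1/2$.

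Gaussian concentration and the variational formula for entropy [3] give

$$\mathbb E(\varphi V)-\mathbb EV\le\eta\sqrt{2\,\mathbb E(\varphi\log\varphi)}\le\eta\sqrt{2\log\mathbb E\varphi^2}\le\eta\sqrt{3r}.$$

The hypothesis says $\eta^2rk\le1/1000$, so the last quantity is below $0.1$. This proves the claim.

Finally, let $G_1,\dots,G_r$ be independent standard Gaussian $hm^t\times k$ matrices, and define the seminorm

$$V(u)=\Big\|\sum_aZ_a(G_au_a)\Big\|.$$

For fixed $u$ with $\sum_a|u_a|=1$, it has the law of $V$ with $\lambda_a=|u_a|$. It therefore lies in $[0.3,1.9]$ except with probability at most $2e^{-1/(200\eta^2)}\le2e^{-5rk}$.

The unit sphere of the norm $\sum_a|u_a|$ has a $1/20$-net of at most $41^{rk}$ points. By the union bound, some choice of the $G_a$ satisfies both estimates on the whole net. On the sphere we then have $V(u)\le1.9/0.95=2$ and $V(u)\ge0.3-2/20=0.2$. The tuples defined by $M^a(u)=Z_a(G_au)/2$ satisfy (C) and (4) with $\kappa=1/10$. □

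## 5. Comparison of the bounds

### 5.1. Proof of the theorem

Corollary 1 gives the upper bounds. By Proposition 3, an $(r,k,\kappa)$-system with $\kappa\ge1/10$ gives a lower bound of order $rk/\delta^2$ for every method.

Proposition 5 supplies $r\asymp\rho$ under (B). Used with one nonzero index, it supplies $r\asymp\log p$ under (A).

For (C), put

$$R=\frac{\rho\log\rho}{240},\qquad r=\Big\lfloor\min\Big\{\frac{\log p}{120},R\Big\}\Big\rfloor.$$

If $r$ is below a sufficiently large absolute constant, Proposition 5 already gives the claimed bound. Otherwise we may assume $r\ge1000$, $\rho\ge2$ and $\log R\ge\frac13\log\rho$. Then

$$\frac r{\log r}\le\frac R{\log R}\le\frac\rho{80}\le\frac{\log p}{40\log k}.$$

Let $t$ be the least odd integer with $t\ge4+2\log k/\log r$. We have $r^{t/2-1}\ge rk\ge1000k$ and

$$10rt\le60r+\frac{20r\log k}{\log r}\le\log p.$$

So the system of Proposition 8 fits in dimension $p$, and it gives the lower bound under (C).

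For convex links, suppose $k\le\sqrt p$ and $\delta\ge p^{-1/16}$. Build the same systems in dimension $\lfloor\sqrt p\rfloor$, which changes $r$ by at most a constant factor. Apply Proposition 4 with $J=\lfloor\kappa^2/(49\delta^2)\rfloor$. Since $16J^4\le\sqrt p$, the new system fits in dimension $p$. The second part of Proposition 3 gives an SAA solution with gap at least $\kappa/(4\sqrt{3J})>\delta$ whenever $n\le crJk$. This threshold has order $rk/\delta^2$. □

### 5.2. Resulting sample sizes

The table gives the exact order of $\delta^2$ times the sample size. In the last row, the constant in the first entry may depend on $s$.

| Condition | $2\le k\le(\log p)^s$ | $p\le k\le q$ |
|---|---|---|
| (A) | $\log p$ | $\log p$ |
| (B) | $k\log(pk)/\log k$ | $k$ |
| (C) | $k\log p$ | $k$ |

Under (B) or (C), a polylogarithmic sample bound holds exactly when the number of indices is polylogarithmic. Moreover, $N_C/N_B\to\infty$ whenever $k\to\infty$ and $k=p^{o(1)}$. For convex links the dependence on $k$ is specific to SAA. The subgradients have spectral norm at most 1, so mirror descent with the regularizers of [12] needs only $O(\delta^{-2}\log p)$ samples.

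Section 4.4 of [5] suggests that the logarithmic bound for general Lipschitz costs carries over to nuclear norm constraints. It does not. The one-row example in Proposition 5 with $k=q$ is bounded and 1-Lipschitz for the Frobenius norm, and it needs order $q/\delta^2$ samples. Linear growth in this extreme case also follows from [9].

One range is not settled. Under (C), when $k$ is super-polylogarithmic in $p$ but $k=o(p)$, our bounds differ by a factor of at most $O(\log k)$. We do not know which of them is sharp there.
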